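\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Cec}{C_{\mathrm{ec}}}

\title{A Short Proof for Active Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jiang and Rostamizadeh on active covering: their Explore-then-Commit learner finds every positive example among $n$ points of $\R^D$ at an excess query cost of $O((\log n)^{1/D}n^{(D-1)/D})$. The proof uses the intermediate value theorem, Markov's inequality and a union bound. It also improves the dependence on the confidence level and weakens the requirement on the initial sample. The original proof relies on a smoothness property of the support that is missing from its statement, and for $D\ge2$ the statement is false without some such condition. We show that it holds for a given support if and only if the outer shell of width $t$ around that support has volume $O(t)$. The short proof covers all of these supports.
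\end{abstract}

\section{Introduction}

In active covering, a learner holds a pool of unlabeled examples, pays for each label it requests, and must uncover all of the positives. \citet{jr} introduced the problem as a model for tasks such as fraud detection and drug screening. Their main result (Theorem~4 of that paper) concerns a greedy learner. It labels $m$ random examples, and from then on always labels the example nearest to the positives it has found. The theorem bounds its cost, relative to a learner that knows the support of the positives, by $m+\widetilde O(n^{(D-1)/D})$.

The original analysis uses a Vapnik--Chervonenkis (VC) bound that holds uniformly over all balls. It then builds chains through the support and moves them onto the sample, to show that a neighborhood graph is connected. Our proof examines a single step of the learner. Some point of the support is equally far from the labeled positives and the unlabeled ones. If the step is long, that point is far from every positive, and so is a whole ball around it. Markov's inequality makes this unlikely. No graph, chain, net or uniform convergence theorem is needed.

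The statement needs one correction. To count the wasted queries, \citet[Lemma~4]{jr} assert that the outer shell of width $t$ around the support has volume $O(t)$. They deduce this from a formula for smooth manifolds, but their assumptions allow rough supports. For these, both that lemma and the theorem itself can fail. We therefore first prove a bound that needs no added assumption, in terms of the mass of the shell. It gives the claimed rate whenever the shell has volume $O(t)$, which we verify directly for smooth and Lipschitz boundaries. A separate argument shows that the claim is false for every other support.

Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:setup}, we recall the model and make the boundary condition explicit.
\item In Section~\ref{sec:active}, we give the short analysis (Theorem~\ref{thm:main}) and recover the bound of Jiang and Rostamizadeh over their whole range of $m$, $n$ and $\delta$ (Corollary~\ref{cor:jr}).
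\item In Section~\ref{sec:rough}, we show that the boundary condition is necessary and does not follow from the original assumptions. The upper bound does not depend on this section.
\end{itemize}

\section{Active Covering}\label{sec:setup}

This section fixes the model and the meaning of the guarantee. We write $B(x,r)$ for the closed Euclidean ball, $v_D$ for the volume of the unit ball, and $d(x,A)$ for the distance from $x$ to a set $A$, with $d(x,\emptyset)=\infty$. Logarithms are natural.

\subsection{Theoretical Setup}

The first three assumptions are those of \citet{jr}. One describes the sampling, and the other two constrain the two classes.

\begin{assumption}\label{a1}
The pool $X$ consists of $n\ge2$ independent examples in $\R^D$. Each is positive with probability $p\in(0,1)$. Positives have law $\PP_+$ and negatives have law $\PP_-$.
\end{assumption}

\begin{assumption}\label{a2}
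The support $S$ of $\PP_+$ is compact and has finitely many connected components $S_1,\dots,S_c$. For some $\lambda_0,r_0,C_+>0$, the law $\PP_+$ has a density that is at least $\lambda_0$ on $S$, and $\Vol(B(x,r)\cap S)\ge C_+v_Dr^D$ whenever $x\in S$ and $0<r<r_0$.
\end{assumption}

\begin{assumption}\label{a3}
The law $\PP_-$ has a density bounded by a constant $\lambda_1$.
\end{assumption}

Let $X_+\subseteq S$ be the set of positives in the pool. Put $q:=\min_i\PP_+(S_i)$, which is positive because each $S_i$ is relatively open in $S$. Let $\nu:=p\,\PP_+$, so that $\nu(A)$ is the probability that an example is positive and lies in $A$. With $a:=p\lambda_0C_+v_D$, Assumption~\ref{a2} gives
\begin{equation}\label{eq:mass}
\nu(B(x,r))\ge ar^D\qquad(x\in S,\ 0<r<r_0).
\end{equation}

Wasted queries will fall in the \emph{shell}
\[
T(t):=\{x\in\R^D:0<d(x,S)\le t\}.
\]
The last assumption is the boundary condition. It is used only to turn the mass of the shell into a power of $n$.

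\begin{assumption}\label{a4}
There is a constant $\kappa$ such that $\Vol(T(t))\le\kappa t$ for $0<t\le1$.
\end{assumption}

The following elementary criterion takes the place of the tube formula in the original proof.

\begin{lemma}[Shell volume]\label{lem:shell}
Assumption~\ref{a4} holds if $\partial S$ is covered by finitely many Lipschitz images of $[0,1]^{D-1}$.
\end{lemma}

The criterion includes compact smooth manifolds with boundary, which is the case treated by the original proof. It also includes finite unions of convex bodies, and hence every support allowed by Assumption~\ref{a2} when $D=1$.

\subsection{Optimal Learner and Excess Query Cost}

The benchmark knows $S$ and labels each example inside it, making $Q_{\mathrm{opt}}=|X\cap S|$ queries. A learner that needs $Q$ queries to label all of $X_+$ has \emph{excess query cost} $Q-Q_{\mathrm{opt}}$.

The original theorem bounds an expected cost ``with probability at least $1-\delta$''. Its proof fixes a good event concerning the positives and then averages over the negatives. To make this precise, let $\F$ be the $\sigma$-field generated by the labels, the positions of the positives and the indices of the initial sample. Given $\F$, the negatives are independent with law $\PP_-$, and we bound the expected cost given $\F$. The same bound then holds for the expected cost given the good event. Remark~\ref{rem:hp} bounds the cost itself, with no expectation.

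\section{Active Explore-then-Commit Learner}\label{sec:active}

We now analyze the learner of \citet[Algorithm~2]{jr}. Its excess query cost is denoted by $\Cec$.

\begin{algo}[Explore-then-Commit]\label{alg}
The inputs are the pool $X$ and an integer $m\le n$.
\begin{enumerate}
\item Label a uniformly random set of $m$ examples, the \emph{initial sample}. Call the positives in it \emph{seeds}.
\item While an unlabeled positive remains, label an unlabeled example $x$ that minimizes $d(x,A)$, where $A$ is the current set of labeled positives. Call these queries \emph{greedy}.
\end{enumerate}
\end{algo}

The analysis has two key steps, which Table~\ref{tab} sets beside the original ones. The first is deterministic. If the positives leave no large hole in $S$, then the learner stays close to $S$.

\begin{lemma}[Short steps]\label{lem:step}
Suppose that every component of $S$ contains a seed and that $d(z,X_+)\le\rho$ for all $z\in S$. Then every greedy query is within $2\rho$ of $S$.
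\end{lemma}

The second says that large holes are unlikely. A hole forces a definite amount of uncovered mass, while the expected uncovered mass is exponentially small.

\begin{lemma}[No holes]\label{lem:hole}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Let $0<\epsilon<r_0$ and $\theta:=a\epsilon^D$. The probability that $d(z,X_+)>2\epsilon$ for some $z\in S$ is at most $e^{-n\theta}/\theta$.
\end{lemma}

Together with a union bound for the seeds, these give a guarantee for every support, however rough.

\begin{theorem}[Excess query cost for Algorithm~\ref{alg}]\label{thm:main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, that $0<\delta<1$, and that
\[
m\ge\frac{\log(2c/\delta)}{pq},\qquad
\epsilon:=\left(\frac{\log(2n/\delta)}{an}\right)^{1/D}<r_0.
\]
Let $Z$ be the number of negatives in $T(4\epsilon)$. On an event in $\F$ of probability at least $1-\delta$,
\[
\Cec\le m+Z\qquad\text{and}\qquad \E[\Cec\mid\F]\le m+n\,\PP_-(T(4\epsilon)).
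\]
\end{theorem}

Substituting the bound on the shell yields the main theorem of \citet{jr}.

\begin{corollary}\label{cor:jr}
Under Assumptions~\ref{a1}--\ref{a4}, there are $C,N_0>0$, depending only on the distribution, with the following property. Let $0<\delta<1$, and suppose that
\[
m\ge\max\left\{\frac{2\log(4c/\delta)}{p\log(1/(1-q))},\ \frac{2\log(4/\delta)}{p^2}\right\},
\qquad \frac{n}{\log n}\ge N_0\log(4/\delta),
\]
where the first term of the maximum is $0$ if $q=1$. Then with probability at least $1-\delta$,
\[
\E[\Cec\mid\F]\le m+C\,\bigl(\log(4/\delta)\log n\bigr)^{1/D}\,n^{(D-1)/D}.
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} gives slightly more. The product $\log(4/\delta)\log n$ can be replaced by the sum $\log(4/\delta)+\log n$, and $m$ need only grow like $1/p$ rather than $1/p^2$.
\end{remark}

\begin{remark}\label{rem:hp}
With a larger $C$, Corollary~\ref{cor:jr} holds for $\Cec$ itself. Its proof uses only $\delta/2$ of the failure probability, and takes $\epsilon<1$ with $an\epsilon^D=\log(4n/\delta)$. The variable $Z$ is binomial with mean $\mu\le4\lambda_1\kappa n\epsilon$, so $\E e^Z\le e^{2\mu}$. By Markov's inequality, with probability at least $1-\delta/2$ we have $Z\le2\mu+\log(2/\delta)\le(8\lambda_1\kappa+a)n\epsilon$.
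\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Step & Original proof & This proof\\
\midrule
Greedy queries & chains and a neighborhood graph & intermediate value theorem\\
Empty balls & VC bound over all balls (cited) & Markov's inequality\\
Seeds & Hoeffding's inequality and a union bound & union bound\\
Smooth shells & Riemannian tube formula (cited) & covering $\partial S$ by balls\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary of the two proofs.}}\label{tab}
\end{table}

\section{Rough Supports}\label{sec:rough}

We next show that Assumption~\ref{a4} excludes only supports for which the original statement is false. Write $b_n:=(\log n)^{1/D}n^{(D-1)/D}$.

\begin{theorem}[Lower bound for rough supports]\label{thm:lower}
Let $S$ be a support that satisfies Assumption~\ref{a2} but not Assumption~\ref{a4}. Take $p=1/2$, $\PP_+$ uniform on $S$ and $\PP_-$ uniform on $T(1)$, so that Assumptions~\ref{a1}--\ref{a3} hold. Let $m=\lceil b_n\rceil$. Along some sequence $n\to\infty$, both $\Cec/b_n$ and $\E[\Cec\mid\F]/b_n$ tend to infinity in probability.
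\end{theorem}

For fixed $\delta$, these $m$ and $n$ eventually meet the conditions of Corollary~\ref{cor:jr}, whose bound would be $O(b_n)$. Thus that bound holds for all distributions satisfying Assumptions~\ref{a1}--\ref{a3} with a given $S$ if and only if $S$ satisfies Assumption~\ref{a4}. A comb with infinitely many teeth shows that rough supports exist.

\begin{lemma}[A rough support]\label{lem:comb}
For each $D\ge2$ there is a connected $S\subset\R^D$ whose uniform distribution satisfies Assumption~\ref{a2}, and for which $\Vol(T(t))\ge\sqrt t/4$ when $0<t\le1$.
\end{lemma}

\section{Related Works}

The problem, the algorithm and the rate are due to \citet{jr}. So is the plan of seeding every component and charging the wasted queries to a shell. Their proof takes its uniform bound on balls from \citet{cd} and its tube formula from \citet{gorin}. We know of no other proof of their theorem, and no earlier correction of it.

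Restricted to the positives, the greedy phase is the algorithm of \citet{prim}, so its longest step is related to the longest edge of a random minimal spanning tree. \citet{penrose} found the exact asymptotics of that edge for supports with smooth boundary. \citet{kls} gave a simpler and more general proof of its order, $(\log n/n)^{1/D}$, under two-sided bounds on the mass of balls. The use of isolated points to force a long edge, as in our Theorem~\ref{thm:lower}, comes from this literature. Lemma~\ref{lem:step} is a form of the folklore fact that a $\rho$-dense finite subset of a connected set cannot be split into two parts more than $2\rho$ apart.

Lemma~\ref{lem:hole} is a bound on the covering radius, and such bounds are well known. \citet[Theorem~2.1]{rs} prove one by choosing a maximal separated set, bounding its size and taking a union bound. We instead average the uncovered measure and then enlarge the balls, a device that goes back at least to \citet{rogers}. We claim no novelty for these tools. Our contribution is the resulting direct analysis of the learner, and the characterization of the supports for which its guarantee holds.

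Finally, the volume condition in Assumption~\ref{a2} is called standardness in set estimation \citep{cf}. Assumption~\ref{a4} says that $S$ has finite upper outer Minkowski content, and Lemma~\ref{lem:shell} is the usual covering estimate for a Lipschitz boundary.

\section{Conclusion}

The guarantee for Explore-then-Commit follows from two facts: a long greedy step reveals a hole in the positive sample, and holes are unlikely. The cost is then controlled by the negative mass in a thin shell, and the original rate holds for exactly those supports whose shells have volume $O(t)$. We leave open whether another learner can do better on rough supports.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Cut $[0,1]^{D-1}$ into $\lceil1/t\rceil^{D-1}$ cubes of side at most $t$. Taking images, we cover $\partial S$ by $O(t^{1-D})$ balls of radius $O(t)$. Each point of $T(t)$ is within $t$ of $\partial S$, so these balls cover $T(t)$ once their radii are increased by $t$. Their total volume is then $O(t^{1-D}t^D)=O(t)$.
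\end{proof}

\subsection{Proofs for Section~\ref{sec:active}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Just before a greedy query $x$, let $A$ be the labeled positives and $A'\neq\emptyset$ the unlabeled ones. Take a component of $S$ that meets $A'$. It contains a seed, so it also meets $A$. The continuous function $d(\cdot,A)-d(\cdot,A')$ is at most $0$ on $A$ and at least $0$ on $A'$, so it vanishes at some point $z$ of this component. There
\[
d(z,A)=d(z,A')=d(z,X_+)\le\rho.
\]
Hence some point of $A'$ is within $2\rho$ of $A$. By the greedy rule, $d(x,S)\le d(x,A)\le2\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hole}]
Let $H:=\{y\in S:d(y,X_+)>\epsilon\}$. By \eqref{eq:mass}, each $y\in S$ lies in $H$ with probability at most $(1-\theta)^n\le e^{-n\theta}$. Integrating over $y$ gives $\E\,\nu(H)\le e^{-n\theta}$. If $z\in S$ and $d(z,X_+)>2\epsilon$, then $B(z,\epsilon)\cap S\subseteq H$, so $\nu(H)\ge\theta$ by \eqref{eq:mass}. By Markov's inequality, this has probability at most $e^{-n\theta}/\theta$.
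\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial sample consists of $m$ independent examples, so some component lacks a seed with probability at most $c(1-pq)^m\le\delta/2$. Since $n\theta=\log(2n/\delta)\ge1$, the event in Lemma~\ref{lem:hole} has probability at most $ne^{-n\theta}=\delta/2$. Both events belong to $\F$.

If neither occurs, Lemma~\ref{lem:step} with $\rho=2\epsilon$ places every greedy query in $S\cup T(4\epsilon)$. This set contains $Q_{\mathrm{opt}}+Z$ examples, so $\Cec\le m+Z$. Finally, $\E[Z\mid\F]\le n\,\PP_-(T(4\epsilon))$.
\end{proof}

It remains to compare parameters with the original statement.

\begin{proof}[Proof of Corollary~\ref{cor:jr}]
We apply Theorem~\ref{thm:main} with $\delta/2$ in place of $\delta$, which requires $m\ge\log(4c/\delta)/(pq)$. If $c=1$, then $q=1$ and the second term of the maximum suffices. If $c\ge2$, then $q\le1/2$, so $\log(1/(1-q))\le2q$ and the first term suffices.

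Since $n\ge m\ge3$, both $\log n$ and $\log(4/\delta)$ exceed $1$. Therefore
\[
\epsilon^D=\frac{\log(4n/\delta)}{an}\le\frac{2\log(4/\delta)\log n}{an}\le\frac{2}{aN_0}.
\]
Taking $N_0:=3/(a\min\{r_0,1/4\}^D)$ ensures $\epsilon<\min\{r_0,1/4\}$. Assumptions~\ref{a3} and~\ref{a4} give $n\,\PP_-(T(4\epsilon))\le4\lambda_1\kappa n\epsilon$, which is the claim with $C:=4\lambda_1\kappa(2/a)^{1/D}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rough}}

The upper bound is now complete. For the converse we use one standard fact \citep[Corollary~3.2]{blm}: if a function of $n$ independent variables changes by at most $h$ whenever one variable is replaced, then its variance is at most $nh^2/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:shell}, $D\ge2$. Choose $\Lambda$ so that $\PP_+$ and $\PP_-$ each give mass at most $\Lambda r^D$ to every ball of radius $r$. Set
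\[
\epsilon=\epsilon_n:=\left(\frac{\log n}{4\Lambda n}\right)^{1/D},\qquad w:=\PP_-(T(\epsilon/2)).
\]
The function $\Vol(T(t))$ is nondecreasing, its ratio to $t$ is unbounded as $t\to0$, and $\epsilon_{n+1}/\epsilon_n\to1$. Hence $w/\epsilon\to\infty$ along some sequence of $n$. We work along this sequence, and call an event \emph{likely} if its probability tends to $1$.

Join two positives when their distance is at most $\epsilon$, and call the resulting components \emph{clusters}. Let $U:=\{x:d(x,X_+)\le\epsilon\}$. Partition $U$ into cells $U_K$, one for each cluster $K$, by assigning each point to the cluster of its nearest positive and breaking ties by index.

\emph{Step 1: it is likely that some cluster has no seed.} Fix the indices of the initial sample. Let $I$ count the positives outside it that have no other positive within $\epsilon$. Since $m=o(n)$,
\[
\E I\ge\frac{n-m}{2}\left(1-\frac{\log n}{4n}\right)^{n-1}\sim\frac{n^{3/4}}2.
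\]
By comparing volumes, a ball of radius $\epsilon$ holds at most $3^D$ points that are pairwise more than $\epsilon$ apart. So deleting or inserting one example changes $I$ by at most $3^D$. Thus $\operatorname{Var}I=O(n)$, and $I>0$ is likely by Chebyshev's inequality.

\emph{Step 2: it is likely that $\PP_-(U)\ge w/2$.} If $x\in T(\epsilon/2)$, then $B(x,\epsilon)$ contains a ball of radius $\epsilon/2$ centered in $S$. By \eqref{eq:mass},
\[
\E\,\PP_-(T(\epsilon/2)\setminus U)\le we^{-an(\epsilon/2)^D}=o(w),
\]
and Markov's inequality applies.

\emph{Step 3: it is likely that every cluster $K$ without a seed has $\PP_-(U_K)\le\PP_-(U)/2$.} Condition on a pool for which $\PP_-(U)\ge w/2$. At most one cluster has $\PP_-(U_K)>\PP_-(U)/2$. For that cluster, $w/4\le|K|\Lambda\epsilon^D$, so $|K|/n\ge w/\log n$. The initial sample misses it with probability at most $(1-|K|/n)^m\le e^{-mw/\log n}$. This tends to $0$, because $D\ge2$ and
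\[
\frac{mw}{\log n}\ge(4\Lambda)^{-1/D}\left(\frac n{\log n}\right)^{1-2/D}\frac w\epsilon\longrightarrow\infty.
\]

\emph{Step 4: counting queries.} It is also likely that there is a seed and that there are at least $n/3$ negatives. Suppose that these events and those of Steps 1--3 occur. All of them belong to $\F$.

Among the clusters without a seed, let $L$ be the one that the learner enters last. The next positive to be labeled is always the unlabeled positive nearest to $A$, and ties have probability zero. Hence $L$ is determined by $\F$.

Just before the first point of $L$ is queried, that point is more than $\epsilon$ from $A$. By the greedy rule, every example within $\epsilon$ of $A$ is already labeled. Every other cluster meets $A$ at this time, and is therefore contained in $A$. It follows that all examples in $U\setminus U_L$ have been labeled. By Steps 2 and 3, $\PP_-(U\setminus U_L)\ge w/4$.

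No negative lies in $S$, so $\Cec$ equals the number of negatives queried. Given $\F$, it is thus at least a binomial variable whose mean is at least $nw/12$. This proves that $\E[\Cec\mid\F]\ge nw/12$ is likely. Since $nw\to\infty$, Chebyshev's inequality shows that $\Cec\ge nw/24$ is likely too. Finally, $nw/b_n=(4\Lambda)^{-1/D}w/\epsilon\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
Define
\[
J:=\{0\}\cup\bigcup_{k\ge1}\Bigl[\frac1{2k},\frac1{2k-1}\Bigr],\qquad
S:=\Bigl((J\times[0,1])\cup([0,1]\times[-1,0])\Bigr)\times[0,1]^{D-2}.
\]
This set is compact and connected. Call the intervals of $J$ teeth. Each gap $G_k:=(\frac1{2k+1},\frac1{2k})$ is at most twice as long as the tooth to its left. So if $u$ is the left end of a tooth and $0<r\le1/2$, at least a third of $[u,u+r]$ lies in $J$. By continuity, the same holds for $u=0$.

Given $x\in J$, let $u$ be the left end of its tooth, with $u=0$ if $x=0$. Either $[x-r,x]\subseteq J$ or $[u,u+r]\subseteq[x-r,x+r]$. In both cases $J\cap[x-r,x+r]$ has length at least $r/3$. A unit interval has the same property, and $S$ is a union of two products of such sets. Since a ball of radius $r$ contains the concentric cube of half-side $r/\sqrt D$,
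\[
\Vol(B(z,r)\cap S)\ge\bigl(r/(3\sqrt D)\bigr)^D\qquad(z\in S,\ 0<r\le1/2).
\]
This gives Assumption~\ref{a2}.

For $0<t\le1$, let $k_0:=\lceil1/(2\sqrt t)\rceil\le1/\sqrt t$. When $k\ge k_0$, the gap $G_k$ has length at most $t$, so $G_k\times(0,1]\times[0,1]^{D-2}\subseteq T(t)$. Therefore
\[
\Vol(T(t))\ge\sum_{k\ge k_0}\frac1{2k(2k+1)}\ge\sum_{k\ge k_0}\frac1{4k(k+1)}=\frac1{4k_0}\ge\frac{\sqrt t}4.\qedhere
\]
\end{proof}

\end{document}
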